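# The Particle Complexity of Geometric-Average Fusion for Well-Conditioned Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Geometric-average fusion merges the posterior densities of several agents into one density. When the agents report only independently drawn weighted particles, the fused density cannot be evaluated at any point. This article determines how many particles fusion then requires in high dimension. Posteriors and proposals on $\mathbb R^d$ are strongly log-concave, with bounded condition number and modes within $O(\sqrt d)$ of the origin. The proposals are known to the fusion center, and the Kullback–Leibler divergence of the fused distribution from each proposal is at most $\Delta\in[1,d]$. The accuracy $\varepsilon$ lies between $d^{-1/8}$ and a small constant. For approximation in Wasserstein distance, the logarithm of the minimax number of particles has exact order $\Delta+\min\{\Delta/\varepsilon^2,(d/\varepsilon^2)^{1/3}\}\log d$. The same order is necessary for a single coordinate of the fused mean. For the normalization constant, and for approximation in Kullback–Leibler divergence, the exact order is $\Delta+(d/\varepsilon)^{1/2}\log d$. Hence, for fixed $\Delta$ and $\varepsilon$, fused means need polynomially many particles, whereas the normalization constant needs $d^{\Theta(\sqrt d)}$. The optimal methods use exhaustive search. A polynomial-time estimator of the fused mean is also given for fixed $\Delta$ and $\varepsilon$ when one proposal is the standard Gaussian.**

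***Index Terms*—Information fusion, importance sampling, curse of dimensionality, minimax lower bounds, log-concave distributions.**

## I. Introduction

Geometric-average fusion (GAF) combines the posteriors of a network of agents by taking a normalized, weighted geometric mean of their densities. For Gaussian posteriors it is the covariance intersection rule [2]. In nonlinear problems, each agent holds a set of weighted particles produced by importance sampling (IS). The particles of different agents are at different locations, so their weights cannot simply be multiplied.

Existing particle methods fit Gaussian mixtures [3] or smooth the particle sets [4], [5]. Saucan, Elvira, Varshney, and Win [1] combined kernel density estimates with multiple IS and proved consistency in fixed dimension. Related estimators for products of densities have rates whose exponents, in general, deteriorate with the dimension [6], [7]. Exact fusion algorithms [8] need further evaluations of the local densities. These works leave open whether a cost exponential in the dimension belongs to the methods or to the fusion problem.

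There is a natural benchmark. If a target can be evaluated and its Kullback–Leibler divergence (KLD) from the proposal is $\Delta$, then IS needs about $e^\Delta$ particles, provided the log-weights concentrate [9]. We determine the additional cost of fusion. The setting is the particle model of [1] with known proposals and with well-conditioned log-concave densities. Under assumptions A.1–A.3 of Section VI, and for a fixed small accuracy, the findings are as follows.

1. *Polynomial cost for moments.* For bounded $\Delta$, polynomially many particles determine the fused distribution in Wasserstein distance. For any $\Delta\le d$, the term added to the exponent has order $\min\{\Delta,d^{1/3}\}\log d$.
2. *Superpolynomial cost for the normalization constant.* This one number needs $d^{\Theta(\sqrt d)}$ particles, already for $\Delta=1$.
3. *Optimality.* Both orders, including the factor $\log d$, are necessary for every estimator, even with exact weights. When $\Delta$ is of larger order than these terms, fusion has the same exponent $(1+o(1))\Delta$ as ordinary IS.

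Several tools come from earlier work. The transport map is due to Kim and Milman [10], and its stability is studied in [11]. Dimension-free derivative bounds along such flows, including the Appell-polynomial device of Lemma 2, appear in work on sampling [12], [13]. Low-degree approximation under log-concave measures, and its use for learning one function or one distribution, is developed in [14]–[16]. Our covering argument is in that spirit. The stochastic representation of entropy follows Föllmer and Lehec [17]. Perturbing two functions in a correlated way is a standard route to lower bounds for functionals [18].

Two further steps are specific to fusion. The first is a certificate of Wasserstein accuracy built from *linear* functionals of the fused log-density, so that each agent's contribution can be estimated from its own particles. The second is a random perturbation of bounded curvature that moves the fused mean but cannot be detected from exact weights.

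Sections II–IV give the notation, the model, and the objective. Section V describes the methods, Section VI states the results, and Section VII discusses implementation. The proofs are in the Appendix.

## II. Notation

The standard Gaussian measure on $\mathbb R^d$ is $\gamma$. Measures denoted by Greek letters are identified with their densities. The quadratic Wasserstein distance is $\mathbb W_2$, and
$$\mathbb D_{\rm KL}\{\nu,\mu\}\triangleq\int\log\frac{d\nu}{d\mu}\,d\nu,\qquad \delta(\nu,\mu)\triangleq\mathbb D_{\rm KL}\{\nu,\mu\}^{1/2}.$$

The Euclidean (Frobenius) norm of a vector or tensor is $|\cdot|$. The $L^2(\nu)$ norm is $\|\cdot\|_\nu$, and $\|\cdot\|\triangleq\|\cdot\|_\gamma$. For $g:\mathbb R^d\to\mathbb R^d$, the derivative $D^jg(x)$ is a linear map from the Euclidean space $(\mathbb R^d)^{\otimes j}$ to $\mathbb R^d$. Its operator norm is $|D^jg(x)|_{\rm op}$, so that $|D^jg|\le\sqrt d\,|D^jg|_{\rm op}$.

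The orthonormal Hermite polynomials are $H_\alpha$, and $\Pi_k$ is the projection in $L^2(\gamma)$ onto degree at most $k$. For $4\le k\le d$, at most $d^k$ multi-indices satisfy $|\alpha|\le k$.

A number $\kappa\ge2$ is fixed. Unless stated otherwise, $C$ denotes a constant that depends only on $\kappa$ and may change from line to line.

## III. System Model

There are $M\ge2$ agents. Agent $m$ has a posterior $P_m$ and a proposal $Q_m$, with densities $p_m$ and $q_m$. It sends
$$x_m^{(i)}\sim Q_m,\qquad w_m^{(i)}=p_m(x_m^{(i)})/q_m(x_m^{(i)}),\qquad i=1,\dots,N.$$
All $MN$ particles are independent. The fusion center knows the proposals, as it does for the families P1 and P2 of [1]. It therefore knows $p_m$ at the particles of agent $m$. Given weights $c_m>0$ that sum to one, the fused distribution $F$ has density
$$f=Z^{-1}\prod_{m}p_m^{c_m},\qquad Z=\int\prod_m p_m^{c_m}\,dx.$$

Let $\mathcal P_0$ be the set of probability measures $e^{-V}\gamma$ with $V$ convex and $\nabla V$ Lipschitz with constant $\kappa-1$. Equivalently, the negative log-density has Hessian between $I$ and $\kappa I$. Let $\mathcal P\subset\mathcal P_0$ consist of those with $|\nabla V(0)|\le\kappa\sqrt d$. Both classes are closed under GAF.

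## IV. Objective Statement

For an accuracy $\varepsilon$, we consider four tasks.

- **T1** Estimate $\int x_1\,dF$ within $\varepsilon$.
- **T2** Return a distribution $\hat F$ with $\mathbb W_2(\hat F,F)\le\varepsilon$.
- **T3** Estimate $\log Z$ within $\varepsilon$.
- **T4** Return a distribution $\hat F$ with $\mathbb D_{\rm KL}\{\hat F,F\}\le\varepsilon$.

A solution of T2 estimates all 1-Lipschitz statistics at once, so it also solves T1. The *particle complexity* $N_j^\star$ is the least $N\ge1$ for which some estimator solves T$j$ with probability at least $2/3$ on every instance allowed by A.1 and A.2 below.

*Remark 1:* Kernel smoothing can be exponentially expensive on the easiest instance. Let $M=2$, $c_1=c_2=1/2$, and $P_m=Q_m=\gamma$, so that $Z=1$. Let $\hat p_m$ be Gaussian kernel estimates with bandwidth $h\le1$. The estimators of $Z$ in [1] with S1 sampling have expectation $\mathbb E\int(\hat p_1\hat p_2)^{1/2}$. Apply Jensen's inequality to $\hat p_2$ and subadditivity of the square root to $\hat p_1$. This bounds the expectation by
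$$\sqrt N\left(\frac{2h\sqrt{1+h^2}}{1+2h^2}\right)^{d/2}\le\sqrt N\,(8/9)^{d/4}.$$
Thus these estimators need $e^{\Omega(d)}$ particles. □

## V. Fusion Elements and Methods

The optimal methods select one distribution from a finite dictionary. The selection uses only sums of single-agent averages.

### A. The Heat-Flow Representation

For $\mu=e^{-V}\gamma\in\mathcal P_0$, let $dY_t=-Y_t\,dt+\sqrt2\,dB_t$ with $Y_0\sim\mu$. Write $\mu_t=e^{-V_t}\gamma$ for the law of $Y_t$, and put $\tau=\tau_t\triangleq1-e^{-2t}$. The conditional law $\mu^{t,y}$ of $Y_0$ given $Y_t=y$ has density proportional to $e^{-U_{t,y}}$, where
$$U_{t,y}(x)=V(x)+|x-e^{-t}y|^2/(2\tau).$$
The Hessian of $U_{t,y}$ lies between $I/\tau$ and $\kappa I/\tau$. Define
$$g_t(y)\triangleq\nabla V_t(y)=e^{-t}\!\int\nabla V\,d\mu^{t,y},\qquad v_t\triangleq g_t\circ T_t,\qquad T_t={\rm id}-\int_t^\infty v_s\,ds. \tag{1}$$
The Kim–Milman map $T_t$ is a bi-Lipschitz bijection that pushes $\gamma$ to $\mu_t$ [10]. A superscript indicates the underlying measure when needed.

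### B. The Dictionary

Fix a degree $4\le k\le d$, and let
$$\mathcal B\triangleq\{\mu\in\mathcal P:\mathbb D_{\rm KL}\{\mu,Q_1\}\le\Delta\}.$$
The *signature* of $\mu\in\mathcal B$ lists the Hermite coefficients of $\Pi_kv_t^\mu$ at the times $t=id^{-8}$, $1\le i\le d^9$, rounded to multiples of $d^{-k-4}$. The dictionary $\mathcal D_k\subset\mathcal B$ contains one measure for each signature that occurs.

### C. Separable Statistics

Fix a truncation level $K\ge1$, as in truncated IS [19]. For a candidate $\nu$, let
$$\omega_m=\min\{\nu/q_m,K\},\qquad \ell_m=\log(\nu/p_m),$$
and let $\bar\ell_m$ be $\ell_m$ clipped to $[-d^5,d^5]$. For a block of $n=\lceil Kd^{k+40}\rceil$ particle indices, put
$$\langle\psi_m\rangle\triangleq\sum_{m=1}^M\frac{c_m}{n}\sum_{i\in{\rm block}}\omega_m(x_m^{(i)})\,\psi_m(x_m^{(i)}).$$
With $U$ and $T$ taken for $\nu$, let $\Psi_t(x)$ be the array
$$\Psi_{t,\alpha}(x)=e^{-t}\,\mathbb E\big\{\nabla U_{t,Y_t}(x)\,H_\alpha(T_t^{-1}(Y_t))\,\big|\,Y_0=x\big\},\qquad|\alpha|\le k. \tag{2}$$
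Each block yields three statistics:
$$1-\langle1\rangle,\qquad\langle\bar\ell_m\rangle,\qquad\int_0^\infty\big|\langle\bar\ell_m\Psi_t\rangle\big|\,dt. \tag{3}$$
Let $\hat L(\nu)$, $\hat J(\nu)$, and $\hat S(\nu)$ be their medians over $B=2d^{k+13}+1$ disjoint blocks, so that $N=nB$. They estimate the mass lost by truncation, the KLD average that GAF minimizes, and the Wasserstein certificate. A candidate is *admissible* if $\hat L(\nu)\le2d^{-12}$.

### D. Fusion Methods

- **M1** *Certificate selection.* Return an admissible $\nu\in\mathcal D_k$ that minimizes $\hat S$.
- **M2** *Variational selection.* Return an admissible $\nu\in\mathcal D_k$ that minimizes $\hat J$, and estimate $\log Z$ by $-\hat J(\nu)$.
- **M3** *Log-weight smoothing* (for $Q_1=\gamma$). Use one block and the single candidate $\nu=\gamma$. For parameters $t,A>0$, form
$$\hat u(y)=-\sum_{1\le|\alpha|\le k}e^{-t|\alpha|}\langle\bar\ell_mH_\alpha\rangle H_\alpha(y).$$
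Draw $d^2$ points $y_j\sim\gamma$. Return the particles $e^ty_j$ with weights proportional to $\exp(\min\{\hat u(y_j),A\})$.

If no candidate is admissible, M1 and M2 return an arbitrary answer.

## VI. Complexity Results

The following assumptions are used.

- **A.1** $P_m,Q_m\in\mathcal P$ for all $m$.
- **A.2** $\mathbb D_{\rm KL}\{F,Q_m\}\le\Delta$ for all $m$, where $\Delta\in[1,d]$ is known.
- **A.3** $d^{-1/8}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small constant. In particular, $d$ is large.

Define the critical degrees
$$k_1=k_2\triangleq\min\left\{\frac{\Delta}{\varepsilon^2},\Big(\frac d{\varepsilon^2}\Big)^{1/3}\right\},\qquad k_3=k_4\triangleq\Big(\frac d\varepsilon\Big)^{1/2}.$$

**Theorem VI.1 (Achievability):** There are constants $C,C',\varepsilon_0$, depending only on $\kappa$, for which the following holds under A.1–A.3. Take $k=\lceil Ck_j\rceil$ and $\log K=(\sqrt\Delta+C\sqrt{k\log d})^2$. Then M1 solves T$j$ for $j=1,2$, and M2 solves T$j$ for $j=3,4$, with probability at least $1-e^{-d}$. Consequently,
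$$\sqrt{\log N_j^\star}\le\sqrt\Delta+C'\sqrt{k_j\log d}.$$
The bound does not depend on the number of agents or on their weights. □

**Theorem VI.2 (Converse):** For any $M\ge2$ and any weights, there are $c,\varepsilon_0>0$, depending only on $c_1$ and $c_2$, such that under A.3 and for $j=1,\dots,4$,
$$\sqrt{\log N_j^\star}\ge\max\big\{\sqrt\Delta-2,\ c\sqrt{k_j\log d}\big\}.$$
The bound holds even if all agents use the same Gaussian proposal. □

**Corollary VI.3 (Particle complexity):** Under A.1–A.3, up to constant factors that depend only on $\kappa,c_1,c_2$,
$$\log N_j^\star\asymp\Delta+k_j\log d,\qquad j=1,\dots,4.$$
If $\Delta/(k_j\log d)\to\infty$, then $\log N_j^\star=(1+o(1))\Delta$. □

Table I lists three regimes.

TABLE I. The value of $\log N^\star_j$ for fixed $\varepsilon$

| Task | $\Delta=O(1)$ | $\Delta\asymp d^{1/3}$ | $\Delta\asymp d$ |
|---|---|---|---|
| T1, T2 | $\Theta(\log d)$ | $\Theta(d^{1/3}\log d)$ | $(1+o(1))\Delta$ |
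| T3, T4 | $\Theta(d^{1/2}\log d)$ | $\Theta(d^{1/2}\log d)$ | $(1+o(1))\Delta$ |

*Remark 2:* The exponents have an informal explanation. Under A.1 and A.2, a log-posterior can carry a ripple of degree $k$ and amplitude $\sigma\asymp\min\{\sqrt\Delta,\sqrt d/k\}$. With fewer than $d^{ck}$ particles, the center cannot tell whether the ripples of two agents reinforce or cancel each other. The difference changes $\log Z$ by about $\sigma^2$. Bounded curvature lets the amplitude vary in space only at rate $k^{-1/2}$, so the fused mean moves by about $\sigma/\sqrt k$. Equating these effects to $\varepsilon$ gives $k_3$ and $k_1$. □

**Theorem VI.4 (Polynomial time):** Fix $\kappa$, $\Delta$, and $\varepsilon\in(0,1)$. Assume A.1, A.2, and $Q_1=\gamma$, and take $\log K=C(\Delta+\log d)$. There are $k,t,A$, independent of $d$, such that for all large $d$ the weighted mean returned by M3 is within Euclidean distance $\varepsilon$ of the fused mean with probability at least $2/3$. The method uses $d^{O(k)}$ particles per agent, and $Md^{O(k)}$ arithmetic operations, Gaussian draws, and proposal evaluations. □

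## VII. Implementation Aspects

Methods M1 and M2 search a doubly exponential dictionary. They settle the number of particles and are not proposed as practical algorithms. Method M3 is explicit. It smooths the *logarithms* of the weights by low-degree polynomials, whereas kernel methods smooth the weights themselves. Its degree is not shown to have the optimal dependence on $\Delta$ and $\varepsilon$.

The dependence of the constants on $\kappa$ has not been optimized, and no numerical experiments are reported. The upper bounds use the center's knowledge of the proposals, so they do not cover the setting of family P3 in [1]. The converse applies there as well. Protocols with shared particle locations, or with a second round of evaluations, are outside the model.

## VIII. Conclusion

For well-conditioned log-concave posteriors and known proposals of the same type, the logarithm of the particle complexity of GAF has been determined up to constant factors, at accuracies down to $d^{-1/8}$. A cost exponential in $d$ is unavoidable only when $\Delta$ is proportional to $d$, and then ordinary IS has the same cost. Fusion also separates moments from the normalization constant: for bounded $\Delta$ and fixed accuracy, only the former have polynomial cost.

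## Appendix: Proofs of Theorems

### A. Preliminary Lemmas

We use the following standard facts [20].

- A measure with a $(1/\tau)$-strongly convex potential satisfies the Poincaré inequality ${\rm Var}(h)\le\tau\,\mathbb E|\nabla h|^2$.
- Each $\mu\in\mathcal P_0$ satisfies $\mathbb W_2(\nu,\mu)\le\sqrt2\,\delta(\nu,\mu)$. It also satisfies $\|h-\int h\,d\mu\|_{L^p(\mu)}\le C\sqrt p\,{\rm Lip}(h)$ for $p\ge2$.
- For $0\le j\le4\le k$, the Hermite expansion gives
$$\|(I-\Pi_k)h\|\le Ck^{-j/2}\|D^jh\|. \tag{4}$$

By Prékopa's theorem, $V_t$ is convex. Since $Dg_t=e^{-2t}\tau^{-1}{\rm Cov}_{\mu^{t,y}}(\nabla V,x)$, the Poincaré inequality yields
$$0\preceq Dg_t\preceq\kappa e^{-2t}I. \tag{5}$$
The reversed process $X_r=Y_{t-r}$ solves [21]
$$dX_r=-\big(X_r+2g_{t-r}(X_r)\big)dr+\sqrt2\,dB_r. \tag{6}$$

For an ordered pair $(\nu,\mu)$ in $\mathcal P_0$, we always write
$$\rho_t=g_t^\mu-g_t^\nu,\qquad a(t)=\|\rho_t\|_{\nu_t}.$$
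De Bruijn's identity states that $\delta(\nu,\mu)^2=\int_0^\infty a^2\,dt$.

**Lemma 1:** For $\nu,\mu,\pi\in\mathcal P_0$ and $u\ge1$,
$$\delta(\mu,\nu)\le C\delta(\nu,\mu),\qquad\delta(\nu,\pi)\le\delta(\mu,\pi)+C\delta(\nu,\mu), \tag{7}$$
$$\nu\big\{\log(\nu/\mu)>(\delta(\nu,\mu)+C\sqrt u)^2\big\}\le2e^{-u}. \tag{8}$$

*Proof:* By (5), the difference of any two fields $g_t$ is $\kappa e^{-2t}$-Lipschitz. Its norms in $L^2(\nu_t)$ and $L^2(\mu_t)$ therefore differ by at most
$$\kappa e^{-2t}\,\mathbb W_2(\nu_t,\mu_t)\le\sqrt2\,\kappa e^{-2t}\delta(\nu,\mu).$$
De Bruijn's identity and the triangle inequality give (7).

For (8), start $Y$ from $\nu$. The potentials satisfy
$$\partial_tV_t={\rm tr}\,D^2V_t-|\nabla V_t|^2-y\cdot\nabla V_t. \tag{9}$$
Apply Itô's formula to $\log(\nu_t/\mu_t)$ along (6), and let the horizon tend to infinity. The boundary term tends to zero in probability. Thus $\log(\nu/\mu)(Y_0)$ equals $\mathcal I\triangleq\int_0^\infty|\rho_t(Y_t)|^2dt$ plus a martingale term with quadratic variation $2\mathcal I$.

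Concentration bounds the $L^p$ norm of $(|\rho_t(Y_t)|-a(t))_+$ by $Ce^{-2t}\sqrt p$. Minkowski's and Markov's inequalities, with $p=2u$, then give $\sqrt{\mathcal I}\le s\triangleq\delta(\nu,\mu)+C\sqrt u$ outside an event of probability $e^{-u}$. By the exponential martingale inequality, the probability that $\sqrt{\mathcal I}\le s$ and the martingale term exceeds $2s\sqrt u$ is at most $e^{-u}$. Finally, $s^2+2s\sqrt u\le(s+\sqrt u)^2$. ⊠

**Lemma 2:** For $\nu,\mu\in\mathcal P_0$,
$$|D^jg_t^\mu|_{\rm op}\le Ce^{-t}\tau^{(1-j)/2},\qquad1\le j\le4, \tag{10}$$
$$\|D^j\rho_t\|_{\nu_t}\le Ce^{-t}\tau^{-(1+j)/2}\,\delta(\nu,\mu),\qquad0\le j\le2. \tag{11}$$

*Proof:* We first show that, for scalar $h$ of polynomial growth and $j\ge1$,
$$\Big|D_y^j\int h\,d\mu^{t,y}\Big|\le j!\,e^{-jt}\tau^{-j/2}\,{\rm Var}_{\mu^{t,y}}(h)^{1/2}. \tag{12}$$
The laws $\mu^{t,y}$ form an exponential family with natural parameter $e^{-t}y/\tau$. The $j$th derivative of the integral in that parameter, paired with a symmetric tensor $\Xi$, equals $\int hP\,d\mu^{t,y}$, where
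$$P(x)=\Big\langle\Xi,\ D_z^j\,\frac{e^{z\cdot x}}{\int e^{z\cdot x'}d\mu^{t,y}(x')}\Big|_{z=0}\Big\rangle.$$
The $i$th derivative in $x$ of the fraction has mean $z^{\otimes i}$. Hence $D^iP$ has mean zero for $i<j$, and $D^jP=j!\,\Xi$. Applying the Poincaré inequality $j$ times gives $\|P\|_{\mu^{t,y}}\le j!\,\tau^{j/2}|\Xi|$. The Cauchy–Schwarz inequality proves (12).

For a unit vector $e$, the function $h=e\cdot\nabla V$ has variance at most $\kappa^2\tau$. With (1) and (12), this proves (10).

For (11), put $R=V^\mu-V^\nu$, and let $\pi_s\propto e^{-sR}\nu$ for $s\in[0,1]$. Up to an additive constant,
$$V_t^\mu(y)-V_t^\nu(y)=\int_0^1\!\!\int R\,d\pi_s^{t,y}\,ds.$$
By (12),
$$|D^j\rho_t(y)|^2\le Ce^{-2t}\tau^{-1-j}\int_0^1{\rm Var}_{\pi_s^{t,y}}(R)\,ds.$$
The last integral is the sum of the two KLDs between $\nu^{t,y}$ and $\mu^{t,y}$. After dilation by $\tau^{-1/2}$, both laws lie in $\mathcal P_0$. So (7) bounds the sum by $C\,\mathbb D_{\rm KL}\{\nu^{t,y},\mu^{t,y}\}$. By the chain rule, the $\nu_t$-average of this KLD is at most $\delta(\nu,\mu)^2$. ⊠

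From now until the end of Appendix B, $d$ is large and $4\le k\le d$. Put
$$r(t)=e^{-t}\min\Big\{\sqrt{d/k}\,\min\{1,(k\tau)^{-3/2}\},\ \sqrt{\Delta/\tau}\,\min\{1,(k\tau)^{-1}\}\Big\}$$
and $\eta_k=\min\{\sqrt d\,k^{-3/2},\sqrt{\Delta/k}\}$. Note that $\eta_k\ge1/d$. Splitting the integrals at $t=1/k$ gives
$$\int_0^\infty r\,dt\le C\eta_k,\qquad\int_0^\infty r^2dt\le Cd/k^2. \tag{13}$$

For $\mu\in\mathcal P$, strong convexity bounds the first absolute moment of $\mu^{t,y}$ by $C(\sqrt d+|y|)$. Therefore
$$|g_t(y)|\le Ce^{-t}(\sqrt d+|y|),\qquad\|v_t\|\le C\sqrt d\,e^{-t}. \tag{14}$$

**Lemma 3 (Hermite tails):** Let $\nu,\mu\in\mathcal B$, and let $h_t$ be either $\rho_t\circ T_t^\nu$ or $v_t^\mu-v_t^\nu$. Then $\|(I-\Pi_k)h_t\|\le Cr(t)$.

*Proof:* Let $g$ and $T$ each belong to either measure. We claim that
$$|D^jT_t|_{\rm op}+e^t|D^j(g_t\circ T_t)|_{\rm op}\le C\tau^{(1-j)/2},\qquad1\le j\le4. \tag{15}$$
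Operator norms are multiplicative under tensor products. In the chain rule for $D^j(g_t\circ T_t)$, consider a term with $i\ge2$ inner derivatives of orders $j_1+\dots+j_i=j$. By (10) and induction on $j$, its norm is at most
$$Ce^{-t}\tau^{(1-i)/2}\prod_l\tau^{(1-j_l)/2}=Ce^{-t}\tau^{(1-j)/2}.$$
The remaining term is $Dg_t\,D^jT_t$. Since $\tau_t$ increases with $t$, equations (1) and (5) and Gronwall's inequality prove (15).

It follows that $\|D^jh_t\|\le Ce^{-t}\sqrt d\,\tau^{(1-j)/2}$. Using (4) with $j=1$ and $j=4$ gives the first bound in the definition of $r$.

For the second bound, (4) with $j=0$ and $j=2$ shows that it suffices to prove
$$\Gamma(t)\triangleq\sum_{j=0}^2\tau^{j/2}\|D^jh_t\|\le Ce^{-t}\sqrt{\Delta/\tau}. \tag{16}$$
By (7), $\delta(\nu,\mu)\le C\sqrt\Delta$. For $h_t=\rho_t\circ T_t^\nu$, the bound (16) then follows from (11), (15), and the chain rule.

In the other case, write $E_t=T_t^\mu-T_t^\nu$ and
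$$h_t=\rho_t\circ T_t^\nu+\big(g_t^\mu\circ T_t^\mu-g_t^\mu\circ T_t^\nu\big). \tag{17}$$
The tensors $D^jg_t=D^{j+1}V_t$ are symmetric, so (10) holds with any index taken as the output. In particular,
$$|D^jg_t(x)-D^jg_t(x')|\le Ce^{-t}\tau^{-j/2}|x-x'|,\qquad j\le2.$$
Differentiate the bracket in (17) and replace $T^\mu$ by $T^\nu$ one factor at a time. Measure the differing factor in Frobenius norm and the other factors in operator norm. For $j\le2$, the $j$th derivative of the bracket is then at most
$$Ce^{-t}\sum_{i\le j}\tau^{(i-j)/2}|D^iE_t|.$$
Since $E_t=-\int_t^\infty h_s\,ds$ and $\tau_t\le\tau_s$ for $s\ge t$,
$$\Gamma(t)\le Ce^{-t}\Big(\sqrt{\Delta/\tau}+\int_t^\infty\Gamma(s)\,ds\Big).$$
The integral is finite by (14) and (15). Gronwall's inequality bounds it by $C\sqrt\Delta$, which proves (16). ⊠

**Lemma 4 (Dictionary):** We have $\log\#\mathcal D_k\le d^{k+12}$. If $\mu\in\mathcal B$ and $\nu\in\mathcal D_k$ have the same signature, then
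$$\int_0^\infty a\,dt\le C\eta_k,\qquad\delta(\nu,\mu)\le C\min\{\sqrt d/k,\sqrt\Delta\}=C\sqrt k\,\eta_k.$$

*Proof:* A signature has at most $d^{k+10}$ entries. By (14), each entry takes at most $d^{k+5}$ values. This proves the bound on the size.

Differentiating (9) in $y$ gives
$$\partial_tg_t=\sum_i\partial_i^2g_t-g_t-Dg_t\,y-2Dg_t\,g_t.$$
By (10), the sum has norm at most $C\sqrt{d/\tau}$. With (5) and (14), this gives $\|\partial_tv_t\|\le C\sqrt{d/\tau}$. Hence $\|v_t-v_s\|\le C\sqrt{d|t-s|}$ when $|t-s|\le1$.

Equality of the signatures, Lemma 3, and (14) now imply
$$\|v_t^\mu-v_t^\nu\|\le Cr(t)+C\min\{d^{-3},\sqrt d\,e^{-t}\}\qquad\text{for all }t>0.$$
By (13), $\|T_t^\mu-T_t^\nu\|\le C\eta_k$. By (5) and (17),
$$a(t)\le\|v_t^\mu-v_t^\nu\|+Ce^{-2t}\eta_k.$$
Thus $\int a\le C\eta_k$ and $\int a^2\le Cd/k^2$. The bound $\delta(\nu,\mu)\le C\sqrt\Delta$ follows from (7). ⊠

The field $\rho_t$ depends nonlinearly on $R\triangleq\log(\nu/\mu)$. Its linear counterpart, and the resulting certificate, are
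$$b_t(y)\triangleq e^{-t}\int\nabla R\,d\nu^{t,y},\qquad S(\nu,\mu)\triangleq\int_0^\infty\|\Pi_k(b_t\circ T_t^\nu)\|\,dt.$$

**Lemma 5 (Certificate):** For $\nu,\mu\in\mathcal B$,
$$\|\rho_t-b_t\|_{\nu_t}\le2\kappa e^{-t}\int_0^ta(s)\,ds, \tag{18}$$
$$S(\nu,\mu)\le C\int_0^\infty a\,dt,\qquad\mathbb W_2(\nu,\mu)\le C\big(S(\nu,\mu)+\eta_k\big). \tag{19}$$

*Proof:* By (1),
$$\rho_t(y)-b_t(y)=e^{-t}\int\nabla V^\mu\,d(\mu^{t,y}-\nu^{t,y}).$$
Run (6) for $\mu$ and for $\nu$ from the same point $y\sim\nu_t$, with the same Brownian motion. Given $y$, the terminal laws are $\mu^{t,y}$ and $\nu^{t,y}$. Since $g^\mu$ is monotone,
$$|X_t^\mu-X_t^\nu|\le2\int_0^t|\rho_{t-r}(X_r^\nu)|\,dr.$$
Because $X_r^\nu\sim\nu_{t-r}$ and $\nabla V^\mu$ is $\kappa$-Lipschitz, (18) follows. Integrating (18) gives the first inequality of (19).

Lemma 3 and (18) give
$$a(t)\le\|\Pi_k(b_t\circ T_t^\nu)\|+Cr(t)+2\kappa e^{-t}\int_0^ta(s)\,ds.$$
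By Gronwall's inequality and (13), $\int a\le C(S+\eta_k)$. Finally, monotonicity of $g^\mu$ and (1) imply $|T_0^\mu-T_0^\nu|\le\int_0^\infty|\rho_t\circ T_t^\nu|\,dt$. Therefore $\mathbb W_2(\nu,\mu)\le\int a$. ⊠

### B. Proof of Theorem VI.1

Note that $F\in\mathcal B$. By A.3, the chosen degree satisfies $4\le k\le d$ and $\eta_k\le1$.

*Population quantities.* Fix a candidate $\nu$, and put $\theta_m=\min\{1,Kq_m/\nu\}$. Define
$$L=\sum_mc_m\int(1-\theta_m)\,d\nu,\qquad R_0=\sum_mc_m\ell_m,\qquad\tilde R=\sum_mc_m\theta_m\bar\ell_m.$$
Then $R_0=\log(\nu/f)-\log Z$. Log-densities in $\mathcal P$ are bounded in absolute value by $C(d+|x|^2)$, so $\|\ell_m\|_{L^4(\nu)}\le Cd$. The Hölder and Jensen inequalities give
$$\|\tilde R-R_0\|_\nu\le Cd^{-3}+Cd\,L^{1/4}. \tag{20}$$

By (2), $\int h\Psi_t\,d\nu$ lists the Hermite coefficients, up to degree $k$, of
$$y\mapsto e^{-t}\int h\,\nabla U_{t,y}\,d\nu^{t,y}$$
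composed with $T_t^\nu$. Integration by parts shows that $\nabla U_{t,y}$ has mean zero and covariance at most $\kappa I/\tau$. So the linear map $h\mapsto\int h\Psi_t\,d\nu$ has norm at most $e^{-t}\sqrt{\kappa/\tau}$ on $L^2(\nu)$. Its rank is at most $d^{k+1}$, and hence
$$\|\Psi_t\|_\nu^2\le d^{k+1}\kappa e^{-2t}/\tau. \tag{21}$$
A further integration by parts gives
$$S(\nu,F)=\int_0^\infty\Big|\int R_0\Psi_t\,d\nu\Big|\,dt.$$

*Sampling error.* The means of $1-\langle1\rangle$, $\langle\bar\ell_m\rangle$, and $\langle\bar\ell_m\Psi_t\rangle$ are $L$, $\int\tilde R\,d\nu$, and $\int\tilde R\Psi_t\,d\nu$. For every $\psi$,
$$\int\omega_m^2|\psi|^2\,dQ_m\le K\|\psi\|_\nu^2.$$
Compare each statistic in (3) with the value obtained by replacing the average by its mean. By (21), the expected difference is at most $Cd^5(Kd^{k+1}/n)^{1/2}\le d^{-12}/4$.

By the Markov and Hoeffding inequalities, each median has error above $d^{-12}$ with probability at most $e^{-B/8}$. By Lemma 4 and a union bound, all three errors are at most $d^{-12}$ for all candidates, with probability at least $1-e^{-d}$. We work on this event.

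Every admissible $\nu$ then has $L\le3d^{-12}$, so (20) gives
$$|\hat S(\nu)-S(\nu,F)|\le Cd^{-2},\qquad\big|\hat J(\nu)+\log Z-\mathbb D_{\rm KL}\{\nu,F\}\big|\le Cd^{-2}. \tag{22}$$

*A good admissible candidate.* Let $\nu^*\in\mathcal D_k$ have the signature of $F$. By (7) and Lemma 4, $\delta(\nu^*,Q_m)\le\sqrt\Delta+C\sqrt k$. Use (8) with $u=13\log d$. For the stated $K$,
$$L(\nu^*)\le\max_m\nu^*\{\nu^*/q_m>K\}\le d^{-12}.$$
Thus $\nu^*$ is admissible.

*Accuracy.* By (19), (22), and Lemma 4, the output $\hat F$ of M1 satisfies
$$S(\hat F,F)\le S(\nu^*,F)+Cd^{-2}\le C\eta_k.$$
So $\mathbb W_2(\hat F,F)\le C\eta_k$ by (19). Similarly, the output of M2 satisfies
$$\mathbb D_{\rm KL}\{\hat F,F\}\le Cd/k^2,\qquad|\hat J(\hat F)+\log Z|\le Cd/k^2.$$
These errors are at most $\varepsilon$ when $k/k_j$ exceeds a large constant. Since $N=nB\le Kd^{2k+54}$, the bound on $N_j^\star$ follows. ⊠

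### C. Proof of Theorem VI.2

We construct densities whose potentials have Hessians between $\frac23I$ and $\frac43I$, and gradients at the origin of norm at most $\sqrt{2d}$. Dilation by $\sqrt{2/3}$ places them in $\mathcal P$. It multiplies means by $\sqrt{2/3}$ and preserves the weights, $Z$, and all KLDs. All proposals equal $\gamma$ before dilation.

In each construction, a solution of any of the tasks distinguishes two hypotheses. For T4, this uses the fact that the squared Hellinger distance $\int(\sqrt\nu-\sqrt\mu)^2$ is at most the KLD. Terms $o(1)$ vanish as $\varepsilon_0\to0$, uniformly over A.3 and $\Delta\in[1,d]$.

**The bound $\sqrt\Delta-2$.** Let $\psi$ be smooth and supported in $(0,1)$, with
$$\int\psi(x_1)\,d\gamma=0,\qquad\int x_1\psi(x_1)\,d\gamma\ne0.$$
Put $b=\sqrt{2\Delta}-1$. Let $P_m=\mathcal N(be_1,I)$ for $m\ge2$. Let $P_1$ have density $1+s\psi(x_1-b)$ with respect to this Gaussian, where $s\in\{0,s_0\}$.

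Choose $s_0$ small, depending only on $c_1$. The Hessian condition then holds, and $\mathbb D_{\rm KL}\{F,\gamma\}\le(b+1)^2/2=\Delta$. The two fused means differ by a positive constant, because their derivative in $s$ at zero is nonzero. The two fused laws are at a positive constant Hellinger distance. By strict concavity of $x^{c_1}$, the values of $\log Z$ also differ by a constant.

The data coincide under the two hypotheses unless a particle of agent 1 has $x_1>b$. Success therefore requires $Ne^{-b^2/2}\ge1/3$, which gives the bound.

**The bound $c\sqrt{k_j\log d}$.** Write $x=(x_1,z)$ with $z\in\mathbb R^{d'}$, $d'=d-1$. Let $48\le k\le d^{9/16}$ and $\Lambda=k\log d$.

*Step 1: A random field.* Fix a smooth $\vartheta:[0,\infty)\to[0,\pi/2]$ that equals $0$ on $[0,1/4]$ and $\pi/2$ on $[1/2,\infty)$. Define the unit vector
$$\phi(z)=\Big(\frac z{|z|}\sin\vartheta\big(|z|/\sqrt{d'}\big),\ \cos\vartheta\big(|z|/\sqrt{d'}\big)\Big).$$
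Let $\Phi=\phi^{\otimes k}$, and let $G(z)$ be the inner product of $\Phi(z)$ with a standard Gaussian tensor. The field $G$ has covariance $\Sigma(z,z')=(\phi(z)\cdot\phi(z'))^k$.

The cosine of the angle between two independent Gaussian vectors has $2k$th moment at most $(2k/d')^k$. Also, $|z|<\sqrt{d'}/2$ has probability $e^{-\Omega(d)}$. For independent standard Gaussian $z,z'$, it follows that
$$\mathbb E|\Sigma(z,z')|\le(2k/d')^{k/2}+e^{-\Omega(d)}\le e^{-\Lambda/5}. \tag{23}$$

Call $z$ *good* if, for every $z'$,
$$|G(z')-G(z)|\le C_0\sqrt k\,|z'-z|,$$
$$|G(z')-G(z)-\nabla G(z)\cdot(z'-z)|\le C_0\frac k{\sqrt d}|z'-z|^2.$$
We show that, for a large absolute constant $C_0$, each fixed $z$ is bad with probability at most $e^{-10d}$.

For $j\le3$, the directional derivatives of $\phi$ of order $j$ are $O(d^{-j/2})$. The squared norm of a $j$th directional derivative of $\Phi$ is a derivative of $\Sigma$ of order $2j$ on the diagonal. First derivatives of $\phi(z)\cdot\phi(z')$ vanish on the diagonal, so every nonzero term of the chain rule carries at most $j$ factors of $k$. By polarization, the map
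$$\tilde\Phi(w)=\Phi\big(z+\sqrt{d'/k}\,w\big)$$
has derivatives up to order three bounded by an absolute constant, as multilinear maps.

For $\varrho>0$ and unit vectors $e$, consider
$$\frac{\tilde\Phi(\varrho e)-\tilde\Phi(0)}\varrho,\qquad\frac{\tilde\Phi(\varrho e)-\tilde\Phi(0)-\varrho D\tilde\Phi(0)e}{\varrho^2}.$$
Both have norm $O(1/(1+\varrho))$. By Taylor's integral formula, both have local Lipschitz constant $O(1+\varrho)$ in $(\varrho,e)$. The set of these vectors therefore has $\eta$-covering number at most $(C/\eta)^{2d}$ for $\eta\le1$, with $C$ absolute. Dudley's bound and the Borell–TIS inequality [22] bound the supremum of the associated Gaussian process by $O(\sqrt d)$, with probability at least $1-e^{-10d}$. Undoing the scaling proves the claim.

*Step 2: Parameters.* Put $\beta=1/(60C_0)$, $\sigma(x_1)=\sigma_0+\sigma_1x_1$, and $h(x)=\sigma(x_1)G(z)$. The parameters are:

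| Tasks | $k$ | $\sigma_0$ | $\sigma_1$ | $x_{\max}$ |
|---|---|---|---|---|
| T1, T2 | $\lfloor c'k_1\rfloor$ | $C_1\varepsilon\sqrt k$ | $\beta/\sqrt k$ | $\sqrt{d/k}$ |
| T3, T4 | $\lfloor c'k_3\rfloor$ | $C_1\sqrt\varepsilon$ | $0$ | $\infty$ |

The large constant $C_1$ is fixed in Step 5. Choose $c'$ and then $\varepsilon_0$ small enough that
$$k\ge48,\qquad\sigma_0k\le\beta\sqrt d,\qquad\sigma_0^2\le\min\{\Delta/2,k\}.$$
By A.3, $k\le d^{5/12}$ in the first row and $k\le d^{9/16}$ in the second. In both rows, $\sigma_0^2=o(\Lambda)$ and $\Lambda=o(\min\{d,x_{\max}^2\})$.

*Step 3: Extension.* We use Le Gruyer's theorem [23]. Suppose affine functions $(A_x)_{x\in E}$, $E\subset\mathbb R^d$, satisfy
$$A_x(y)-A_{x'}(y)\le\tfrac\ell2\big(|y-x|^2+|y-x'|^2\big)\qquad\text{for all }x,x'\in E,\ y\in\mathbb R^d.$$
Then some function with $\ell$-Lipschitz gradient has first-order Taylor polynomial $A_x$ at every $x\in E$.

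Take $E=\{x:z\text{ is good},\ |x_1|\le x_{\max}\}$. The Taylor remainder of $h$ at $x$, evaluated at $x'$, equals
$$\sigma(x_1)\big[G(z')-G(z)-\nabla G(z)\cdot(z'-z)\big]+\sigma_1(x_1'-x_1)\big[G(z')-G(z)\big].$$
On $E$ we have $|\sigma(x_1)|\le2\beta\sqrt d/k$. So the remainder is at most $3C_0\beta|x'-x|^2=|x'-x|^2/20$ in absolute value, for every $x'$. The theorem yields a function $V$ with $\frac1{10}$-Lipschitz gradient that agrees with $h$ to first order on $E$.

*Step 4: Integrals.* Let $|s|\le1$, and let $\varphi$ be a function of $x_1$ with $|\varphi|\le1+|x_1|$. We claim that, with probability $1-o(1)$,
$$\Big|\int\varphi e^{-sV}d\gamma-\int\varphi e^{s^2\sigma^2/2}d\gamma\Big|\le e^{-\Lambda/12}. \tag{24}$$
The second integral is the expectation of $\int\varphi e^{-sh}d\gamma$. For real $u$ and $|\Sigma|\le1$, we have $|e^{u\Sigma}-1|\le|\Sigma|e^{|u|}$. With (23), the variance of $\int\varphi e^{-sh}d\gamma$ is therefore at most
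$$\Big(\int|\varphi|e^{\sigma^2}d\gamma\Big)^2e^{-\Lambda/5}=e^{-\Lambda/5+o(\Lambda)}.$$
By Chebyshev's inequality, it remains to show that the integrals of $|\varphi|e^{|h|}$ and $|\varphi|e^{|V|}$ outside $E$ are $O(e^{-\Lambda})$ with probability $1-o(1)$.

- *Good $z$ and $|x_1|>x_{\max}$.* Taylor expansion at $(0,z)$ gives $|V-h|\le x_1^2/20$, because $h$ is affine in $x_1$. The integral of $|\varphi|e^{|h|+x_1^2/20}$ over $|x_1|>x_{\max}$ has expectation $O(e^{\sigma_0^2-x_{\max}^2/4})$. Markov's inequality applies.
- *Bad $z$.* With probability $1-o(1)$, the bad set has Gaussian measure at most $e^{-9d}$, the point $z=0$ is good, and $|G(0)|\le\log d$. Since $\nabla G(0)=0$, expansion at the origin gives $|V|\le d/20+|x|^2/10$. Thus $\int\varphi^2e^{2|V|}d\gamma\le e^d$. By Markov's inequality, the same bound holds for $h$ with probability $1-o(1)$. By the Cauchy–Schwarz inequality, each integral over the bad set is at most $e^{-4d}$.

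This proves (24). We use it for a bounded number of pairs $(s,\varphi)$. All the events involved are defined through $G$ alone, so no measurable choice of $V$ is needed.

*Step 5: Two hypotheses.* We first make the normalization constants of the posteriors deterministic, so that exact weights do not reveal them. Let $x_*=\sqrt{\Lambda/24}$. Let $\chi(x_1)\in[0,1]$ be a smooth step of fixed shape, equal to $0$ below $x_*$ and to $1$ above $x_*+1$. Put
$$\zeta(s)\triangleq\int e^{s^2\sigma^2/2}d\gamma=(1-s^2\sigma_1^2)^{-1/2}\exp\frac{s^2\sigma_0^2}{2(1-s^2\sigma_1^2)}.$$
By (24), $\int\chi e^{-sV}d\gamma\ge e^{-\Lambda/24}$. Hence there is $u_s$ with $|u_s|\le e^{-\Lambda/24}\le d^{-2}$ for which
$$P^{(s)}=\zeta(s)^{-1}e^{-sV}(1+u_s\chi)\,\gamma$$
is a probability measure. Its potential satisfies the required Hessian and gradient bounds.

Under hypothesis $\pm$, take
$$P_1=P^{(c_2)},\qquad P_2=P^{(\pm c_1)},\qquad P_m=\gamma\quad(m\ge3).$$
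Let $\lambda=2c_1c_2\le1/2$. Up to a deterministic factor common to both hypotheses, and a uniform factor $1+O(d^{-2})$, the product $\prod p_m^{c_m}$ equals $e^{-\lambda V}\gamma$ under $+$ and $\gamma$ under $-$.

By (24), the following statements hold up to errors $O(d^{-2})$.

- The first coordinate of the fused mean is $\lambda^2\sigma_0\sigma_1/(1-\lambda^2\sigma_1^2)$ under $+$, and $0$ under $-$. For T1 and T2, the gap is at least $\lambda^2\beta C_1\varepsilon$.
- For T3, the two values of $\log Z$ are deterministic and differ by $\lambda^2C_1^2\varepsilon/2$.
- For T4, the affinity $\int\sqrt{f\gamma}$ is $e^{-\lambda^2C_1^2\varepsilon/8}$ under $+$, and $1$ under $-$.

For large $C_1$, a solution of the task therefore identifies the hypothesis. Assumption A.2 clearly holds under $-$. Under $+$, Jensen's inequality gives
$$\mathbb D_{\rm KL}\{F,\gamma\}\le\log\frac{\zeta(2\lambda)}{\zeta(\lambda)^2}+o(1)\le\sigma_0^2+o(1)\le\Delta.$$

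*Step 6: Indistinguishability.* Let $N\le e^{\Lambda/100}$. With probability $1-o(1)$, all $2N$ particles of agents 1 and 2 lie in $E\cap\{x_1<x_*\}$. Their log-weights are then, respectively,
$$-c_2\sigma(x_1)G(z)-\log\zeta(c_2)\qquad\text{and}\qquad\mp c_1\sigma(x_1)G(z)-\log\zeta(c_1).$$
Given the locations, the $2N$ values of $G$ form a Gaussian vector whose covariance matrix $\mathbf\Sigma$ has unit diagonal. By (23),
$$\mathbb E|\mathbf\Sigma-I|^2\le4N^2e^{-\Lambda/5}=o(1).$$
When $|\mathbf\Sigma-I|\le1/2$, the KLD of this vector from a standard Gaussian vector is at most $|\mathbf\Sigma-I|^2$. A standard Gaussian vector is invariant under changing the signs of agent 2's entries. By Pinsker's inequality, the laws of the data under the two hypotheses are at total variation distance $o(1)$.

No estimator can then succeed with probability $2/3$ under both. Hence $\log N_j^\star>k\log d/100$. ⊠

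Corollary VI.3 follows by squaring the bounds of Theorems VI.1 and VI.2.

### D. Proof of Theorem VI.4

Apply Lemma 5 with $\nu=\gamma$ and $\mu=F=e^{-V}\gamma$. Then $\rho_t=\nabla V_t$ and $b_t=\nabla\mathsf O_tV$, where $\mathsf O_t$ is the Ornstein–Uhlenbeck semigroup, $\mathsf O_tH_\alpha=e^{-t|\alpha|}H_\alpha$. By (7), $\int a^2\le C\Delta$. So (18) gives
$$\|\nabla(V_t-\mathsf O_tV)\|\le Ce^{-t}\sqrt{t\Delta},\qquad{\rm Var}_\gamma(V)=2\int_0^\infty\|b_s\|^2ds\le C\Delta.$$

By (7) and (8), the stated $K$ gives $L(\gamma)\le d^{-12}$. The bias and variance bounds of Appendix B show that the coefficients $\langle\bar\ell_mH_\alpha\rangle$, $1\le|\alpha|\le k$, estimate those of $V$. Their total Euclidean error tends to zero in probability as $d\to\infty$.

Put $D_t=\int V_t\,d\gamma\in[0,C\Delta]$ and $u=D_t-V_t$, so that $e^u\gamma=e^{D_t}F_t$. The Gaussian Poincaré inequality gives, with probability tending to one,
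$$\|\hat u-u\|\le C\sqrt\Delta\,(\sqrt t+e^{-kt})+o(1). \tag{25}$$

Let $\varphi=1$, or $\varphi(y)=e\cdot y$ with $|e|=1$. Then $\|\varphi\|=1$ and $\int\varphi^2dF_t\le1+2\Delta$. Therefore
$$\Big|e^{-D_t}\!\int\varphi\,e^{\min\{\hat u,A\}}d\gamma-\int\varphi\,dF_t\Big|\le e^A\|\hat u-u\|+\sqrt{(1+2\Delta)\,F_t\{u>A\}}.$$
Since $\mathbb D_{\rm KL}\{F_t,\gamma\}\le\Delta$, Markov's inequality gives $F_t\{u>A\}\le(\Delta+1)/(A-C\Delta)$ for $A>C\Delta$.

Choose $A$ large, then $t\le1$ small, and then $k$ large. By (25), the right-hand side becomes as small as desired, uniformly in $e$ and in large $d$. Replacing $\gamma$ by $d^2$ draws adds a root-mean-square error of at most $e^Ad^{-1/2}$ to the vector numerator and to the denominator. The mean of $F_t$ has norm at most $\sqrt{2\Delta}$ and equals $e^{-t}$ times the fused mean. Taking the ratio proves the accuracy claim.

Finally, $K=d^{O(1)}$ and there are at most $d^k$ coefficients, which gives the stated cost. ⊠
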